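# Testing Core Stability with Unbounded Coalitions Requires Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition structure of a hedonic game is core stable if no group of players would all be better off in a coalition of their own. Consider games given by a graph of friends and enemies with degree at most $d$. Fichtenberger and Rey showed that core stability of a given coalition structure can be tested with a number of queries independent of the number $n$ of players, provided that coalitions have at most $c$ members. They asked about sublinear algorithms without such a bound. We show that for core stability there are none: for a small constant proximity parameter, every tester needs $\Omega(n)$ queries, even if it is adaptive and has two-sided error. This holds for games of degree three without enemies, where the exact problem is solvable in linear time. For bounded coalition size, we show that $O(d^{\lfloor c/2\rfloor+1}/\epsilon)$ queries suffice, and that $\Omega((d-3)^{(c-1)/2})$ are necessary if $c\ge3$, $d\ge5$, $\epsilon\le1/(5cd)$ and $n$ is large. As a by-product, testing $k$-degeneracy of bounded-degree graphs requires $\Omega(n)$ queries for small constant $\epsilon$ whenever $k\ge2$ and $d\ge k+2$.

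## 1 Introduction

In a hedonic game, players are partitioned into coalitions, and each player cares only about the members of its own coalition. When the game describes a large social network, one would like to judge the stability of a partition by interviewing few players. Fichtenberger and Rey [FR21] formalized this task as a property testing problem. A tester must distinguish games in which the partition is stable from games in which many relationships have to change before it becomes stable.

For deviations by single players, their testers make $O(d/\epsilon)$ queries. For core stability, where groups deviate, they assume that coalitions have at most $c$ members and obtain the bound $O(c^2d^{c^2+1}\mathrm e^c/\epsilon)$. They leave open whether sublinear algorithms exist for unbounded coalition size.

Games without enemies seem to be the most promising case. A player whose friends all belong to its coalition will never deviate. Once this player is ruled out, some of its friends have too few potential partners and are ruled out as well. The partition is core stable exactly if this cascade reaches everybody. Thus stability is decided in linear time by repeating a local rule. In this article, we show that even this case cannot be tested without reading a constant fraction of the input.

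### 1.1 Our Contribution

Our lower bounds apply to adaptive testers with two-sided error.

**Theorem 1.** *Let the coalition size be unbounded. For every $d\ge3$, there is an $\epsilon>0$ such that testing whether a given coalition structure is core stable requires $\Omega(n)$ queries. This holds even if there are no enemies and the given structure is Nash-stable and has coalitions of size at most three. For $d\le2$, there is a one-sided error tester with $O(1/\epsilon^2)$ queries.*

The lower bound is Theorem 21 in Section 4.3, and the tester is part of Theorem 23 in Section 4.4. For bounded coalition size, the exponent $c^2$ of [FR21] can be lowered to about $c/2$, and no further.

**Theorem 2.** *With coalition size at most $c$, core stability of a given coalition structure can be tested with one-sided error and $O(d^{\lfloor c/2\rfloor+1}/\epsilon)$ queries. If $c\ge3$, $d\ge5$, $\epsilon\le1/(5cd)$ and $n$ is sufficiently large, every tester needs at least $\frac14(d-3)^{(c-1)/2}$ queries.*

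This follows from Theorems 23 and 24. Our construction also classifies a basic graph property (see Theorem 25). A graph is *$k$-degenerate* if each of its non-empty subgraphs has a vertex of degree at most $k$.

**Theorem 3.** *In graphs of degree at most $d$, $k$-degeneracy is testable with a number of queries independent of $n$ if $k\le1$ or $d\le k+1$. In all other cases, it requires $\Omega(n)$ queries for some constant $\epsilon>0$.*

For the linear bounds, we compare a random regular graph with one that contains a hidden *skeleton*. Along the skeleton, a cascade grows from constant to linear size. A tester with a linear budget can inspect a constant fraction of the skeleton at every scale, and it can see linearly many collisions. Nevertheless, we show that its answers can be coupled with uniform ones, with average error a small constant times $1/n$ per query. The main tool is an operation that exchanges the explored parts of two tree-like neighbourhoods. We make no attempt to optimize constants, and ours are extreme.

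### 1.2 Related Work

The complexity of exact core verification was studied in [SD07, CCRS23, HKL24]. To our knowledge, no query lower bound for its testing version has been stated. The lower bound in [FR21] concerns one-sided testing of perfection in directed games.

Goldreich and Ron [GR02] showed that cycle-freeness, which is $1$-degeneracy, is testable with constantly many queries, although one-sided testers need $\Omega(\sqrt n)$. Eden, Levi and Ron [ELR18] test arboricity with a constant-factor gap in the parameter. Degeneracy has been shown hard in the parallel [AM84], streaming [Ass+24] and distributed [Bli+26] settings. These results do not address distance from the property. Simulating gates by degree thresholds, as we do in Section 4.3, goes back to [AM84]. Modanese and Yoshida [MY24] study a different problem about cascades, namely testing a recorded evolution on a known graph.

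The classical linear lower bounds for bounded-degree testing, due to Bogdanov, Obata and Trevisan [BOT02], rest on systems of linear equations. The work closest to ours in technique is that of Czumaj, Peng and Wang [CPW26]. They prove an $\Omega(n^{1-\eta})$ bound for testing directed acyclicity with access to outgoing edges, where $\epsilon$ depends on $\eta>0$. Like us, they conceal the relevant edges at random positions of long adjacency lists, and they count embeddings of the observed graph into the hidden one. They compare these counts by a cluster expansion. This needs large girth, and it needs the number of observed components times their squared maximum size to be small compared with $n$. Neither condition is available in our setting.

Our exchange operation draws on switchings [Wor99] and on the swapping of disagreement clusters [Ber93]. We also use the standard edge-counting argument against small contagious sets (see [CFKR15]) and a bound on the spectral radius via orientations [Hay06].

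## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

### 2.1 Hedonic Games

A *FEN-hedonic game* is an undirected graph on the player set $[n]$ whose edges are labelled as friend or enemy edges. For fixed $f,e>0$, the utility $u_i(C)$ of a coalition $C\ni i$ is $f$ times the number of friends of $i$ in $C$, minus $e$ times the number of its enemies in $C$.

A *coalition structure* $\Gamma$ is a partition of the players, and $\Gamma(i)$ is the coalition containing $i$. A non-empty coalition $C$ *blocks* $\Gamma$ if $u_i(C)>u_i(\Gamma(i))$ for all $i\in C$. The structure is *core stable* if no coalition of size at most $c$ blocks it. *Unbounded* coalition size means $c=n$. The structure is *Nash-stable* if no player gains by moving to another, possibly empty, coalition.

**Observation 4.** *In a game without enemies, let $\tau(i)$ be the number of friends of $i$ outside $\Gamma(i)$. A non-empty coalition $C$ blocks $\Gamma$ if and only if every $i\in C$ has fewer than $\tau(i)$ friends outside $C$.*

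### 2.2 Graph Property Testing

We use the model of [FR21]. Degrees are at most $d$. A query returns an entry of an adjacency list, the key of a player's coalition, or a specified member of a coalition.

**Definition 5 (tester).** An input is *$\epsilon$-far* from a property if more than $\epsilon dn$ edge insertions and deletions are needed to obtain the property. The coalition structure is never modified. An *$\epsilon$-tester* accepts inputs with the property and rejects $\epsilon$-far inputs, each with probability at least $2/3$. It has *one-sided error* if it never rejects an input with the property.

## 3 A Model of Hidden Cascades

We first prove the lower bound for an auxiliary problem, which we later translate into games.

**Definition 6 (frame).** A *frame* on a set of *points* consists of nine perfect matchings, with *colours* $1,\dots,9$. A *word* is a sequence of colours in which consecutive colours differ. For a point $x$ and a word $a$, we write $xa$ for the end of the walk from $x$ with colour sequence $a$.

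There are at most $10^k$ words of length at most $k$. Two parallel edges count as a cycle of length two. From now on, $D$ is a sufficiently large constant divisible by four, $m$ tends to infinity, and
$$W=[m]\times[D],\qquad M=mD,\qquad \beta=10^{-7}D^{-3}.$$

**Definition 7 (network).** A *network* is a frame on $W$ in which some edges may be marked. We view it as a $9D$-regular multigraph on $[m]$ by contracting the points $(v,1),\dots,(v,D)$ to the *vertex* $v$. A *port* of $v$ is one of these points together with a colour. A query names a port and returns the point at the other end of its edge, and whether the edge is marked. The *seeds* are the vertices incident with marked edges.

In the *cascade* from $Z\subseteq[m]$, the vertices of $Z$ are active initially. Any other vertex becomes active once two of its ports lead to active vertices. We call $Z$ *contagious* if all vertices become active.

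The skeleton is supplied by the following lemma. Its short cycles all lie near its beginning.

**Lemma 8.** *There is a properly $9$-edge-coloured multigraph on points $p_1,\dots,p_{M/2}$ such that every $p_t$ with $t\ge2$ has exactly two edges to earlier points, and every cycle of length $\ell$ lies among the first $10^\ell$ points.*

*Proof.* Join $p_2$ to $p_1$ by two edges of different colours. Suppose that $t\ge2$ points have been placed. Their degrees sum to less than $4t$, so more than $t/2$ of them have at least two unused colours. Among those, choose two at maximum distance $g$. Then $t/2<10^g$. Join $p_{t+1}$ to both, using distinct colours that are unused at the respective points. A cycle whose latest point is $p_{t+1}$ has length $\ell\ge g+2$, and hence $t+1\le10^\ell$. ∎

**Definition 9 (input distributions).** The *planted frame* $X$ is the disjoint union of two frames on $M/2$ points each. The frame $X_0$ arises from the graph of Lemma 8 by completing each colour to a perfect matching, uniformly and independently. The edges at $p_1$ are marked. The frame $X_1$ is uniformly random and unmarked.

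For $\mathcal D_{\rm yes}$, transfer $X$ to $W$ along a uniformly random bijection $\sigma:W\to X$. For $\mathcal D_{\rm no}$, take a uniformly random unmarked frame on $W$. In both cases, *scramble* the result: choose independent uniform permutations $\kappa_{v,j}$ of $[D]$, and move the end of the edge of colour $j$ at $(v,i)$ to $(v,\kappa_{v,j}(i))$.

Scrambling does not change the multigraph on $[m]$. It conceals which ports of a vertex originally belonged to the same point.

## 4 Lower Bounds in the FEN-Model

We show that cascades behave very differently under the two distributions (Section 4.1), although the distributions are hard to distinguish (Section 4.2). We then derive the results on games and graphs.

### 4.1 Cascades in Random Networks

**Lemma 10.** *Let $W'\subseteq W$ have even size at least $M/2$, and choose a uniformly random frame on $W'$. With probability $1-o(1)$, every set of $s$ vertices with $1\le s\le\beta m$ spans fewer than $3s/2$ of its edges.*

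*Proof.* A set of $s$ vertices contains at most $9(Ds)^2/2$ potential coloured edges. Any $b=\lceil3s/2\rceil$ of them are present with probability at most $(4/M)^b$. The probability that some set of size $s$ violates the claim is therefore at most
$$\Big(\frac{\mathrm em}{s}\Big)^s\Big(\frac{36Ds}{m}\Big)^{3s/2}\le\Big(600\sqrt{D^3s/m}\Big)^s.$$
This is at most $2^{-s}$ and tends to zero for each fixed $s$. Hence the sum over $s$ tends to zero. ∎

**Lemma 11.** *Under $\mathcal D_{\rm no}$, with probability $1-o(1)$, no set of at most $\beta m/5$ vertices is contagious. Under $\mathcal D_{\rm yes}$, the set of seeds is contagious with probability at least $0.99-o(1)$.*

*Proof.* Suppose that a set of at most $\beta m/5$ vertices is contagious. The first $s=\lfloor\beta m\rfloor$ active vertices then span at least $2(s-\beta m/5)\ge3s/2$ edges. Lemma 10 gives the first claim.

Under $\mathcal D_{\rm yes}$, the vertex containing $p_t$ becomes active, by induction on $t$. Let $T$ be the set of vertices that never become active. All points of these vertices lie in $X_1$, so $\mathbb E|T|\le2^{-D}m$. As $D$ is large, $|T|\le\beta m$ with probability at least $0.99$. Each vertex of $T$ has at most one port leading out of $T$, so $T$ spans at least $(9D-1)|T|/2$ edges of $X_1$. Lemma 10, applied to $W'=\sigma^{-1}(X_1)$, now forces $T=\emptyset$, except with probability $o(1)$. ∎

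### 4.2 Hiding the Skeleton

We first ignore vertices and scrambling. An *explorer* is a deterministic algorithm that makes $q$ queries to a frame on $W$, ignores marks, and never asks for an edge it already knows. Its *transcript* $A_t$ at time $t$ is the list of the first $t$ coloured edges it finds. A transcript is *tame* if, for every $\ell\ge1$, its edges form at most $\theta^\ell M$ paths of length $\ell$. Here paths have distinct points and are counted with their direction, and $\theta>0$ is a small constant.

Let $\nu(A)$ be the probability of the transcript $A$ on a uniformly random frame. Let $\mu(A)$ be the probability that, on the planted frame transferred by $\sigma$, the transcript is $A$ and contains no marked edge.

**Theorem 12.** *There are absolute constants $\theta,\delta>0$ such that, for all large $M$ and every explorer with $q\le\delta M$,*
$$\sum_{A\text{ tame},\ |A|=q}(\nu(A)-\mu(A))^+\le0.05 .$$

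Fix an explorer with $q\le M/100$, and let $L=\lfloor(\log_{10}M)/100\rfloor$. For $x\in X$, let $\rho(x)$ be the largest $k\le L$ such that the points $xa$ with $|a|\le k$ are distinct. The *scale* of $x$ is
$$r(x)=1+\lfloor\rho(x)/100\rfloor .$$
The values of $\rho$ at adjacent points differ by at most one. Thus
$$|r(x)-r(y)|\le\lceil\operatorname{dist}(x,y)/100\rceil,\qquad\text{and}\qquad \rho(x)\ge50\,r(x)\ \text{ if } r(x)\ge2. \tag{1}$$
Note that $r(p_1)=1$, since $p_1$ lies on a cycle of length two.

**Lemma 13.** *Let $K=10^{10000}$. With probability at least $0.99$, at most $M^{0.08}$ points have $\rho(x)<L$, and for every $i\ge1$ at most $K^i$ points have $r(x)\le i$.*

*Proof.* A uniform perfect matching on $n'$ points contains $b$ given disjoint edges with probability
$$\frac1{(n'-1)(n'-3)\cdots(n'-2b+1)}\le(6/n')^b.$$
Consider cycles of length $\ell$ that use at least one random edge. Such a cycle is determined by its colour sequence, the positions of its random edges, and the first endpoint of each random edge. For an edge from a matching on $n'$ points, there are $n'$ choices of this endpoint. So the expected number of these cycles is at most $9^\ell(1+6)^\ell$ in each of $X_0$ and $X_1$. By Markov's inequality, with probability at least $0.99$ there are at most $1000^\ell$ of them for every $\ell\ge2$.

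Together with Lemma 8, this shows that at most $10^{7i}$ points lie on cycles of length at most $2i$. If $\rho(x)<i\le L$, then $x$ is within distance $i$ of such a cycle. Hence at most $10^{8i}$ points have $\rho(x)<i$. Taking $i=L$ gives the first claim. Since $r(x)\le i$ means $\rho(x)<100i$, the second claim follows when $100i\le L$. Otherwise $M\le K^i$. ∎

The next definition describes how the explored edges lie in $X$.

**Definition 14.** Fix $X$. A bijection $\sigma:W\to X$ *fits* a transcript $A$ if it maps each edge of $A$ to an edge of the same colour, that is, if it makes the explorer produce $A$. The images of these edges are *covered*. Let $h(x,k)$ be the maximum, over all words of length $k$, of the number of steps along covered edges in the corresponding walk from $x$.

- A point $x$ is *$k$-heavy* if $h(x,k)\ge k/200$.
- The bijection $\sigma$ is *good* for $A$ if it fits $A$ and $h(x,r(x))\le r(x)/5$ for all $x$.
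- For a given $\sigma$, a time $t$ is *tame* if $A_t$ is tame. It is *regular* if, in addition, $\sigma$ is good for $A_t$.

All times before a regular time are regular. A good bijection covers no edge at a point of scale at most four. In particular, it covers no marked edge.

We want to show that any given point is unlikely to become heavy. We begin with an average over $X_1$. Let $H_k$ be the number of points $x\in X_1$ with $\rho(x)=L$ that are $k$-heavy at some tame time.

**Lemma 15.** *For every $\eta\in(0,1)$ there is a $\theta>0$ such that, for large $M$, with probability at least $0.98$ over $X$,*
$$\mathbb E_\sigma H_k\le\eta^kM/8\quad(1\le k\le L),\qquad \Pr_\sigma\Big[\max_{1\le k\le L}H_k>M/8\Big]\le\eta^L/2 .$$

*Proof.* Put $\alpha=\eta/5000$ and choose $\theta$ with $72\,\theta^{1/200}\le\alpha^5$. Let both $X$ and $\sigma$ be random. Fix $t$, and condition on $W_1=\sigma^{-1}(X_1)$ and on a tame value of $A_t$. The unknown edges in $W_1$ then form nine independent uniform perfect matchings, each on at least $M/2-2q$ points.

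Let $P_{t,k}$ count the paths of length $k$ in $W_1$ with at least $k/200$ edges in $A_t$. There are at most $18^k$ choices for the colours and for the positions of the known edges. If $b$ edges are unknown, they separate $b+1$ known segments, which may be single points. A segment of length $\ell\ge0$ can be chosen in at most $\theta^\ell M$ ways. The $b$ connecting edges are present with probability at most $(4/M)^b$. So the conditional expectation of $P_{t,k}$ is at most
$$72^k\theta^{k/200}M\le\alpha^{5k}M.$$

Re-pairing the endpoints of two edges of one colour changes $P_{t,k}$ by at most $4k9^k\le M^{0.02}$. Exposing the fewer than $3M$ unknown edges one at a time therefore gives a martingale with differences at most $M^{0.02}$ (compare [Wor99, Theorem 2.19]). By Azuma's inequality, $P_{t,k}$ exceeds $\alpha^{5k}M+M^{3/4}$ with conditional probability at most $\exp(-M^{0.4})$.

Now $H_k$ is at most the maximum of $P_{t,k}$ over the tame times, of which there are at most $M$. This yields two bounds:
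$$\mathbb EH_k\le\alpha^{5k}M^2,\qquad \mathbb EH_k\le\alpha^{5k}M+2M^{3/4}.$$
Use the first if $\alpha^k\le M^{-1/4}$ and the second otherwise. In both cases, $\mathbb EH_k\le3\alpha^kM$. By Markov's inequality, with probability at least $0.99$ over $X$, we have $\mathbb E_\sigma H_k\le300(2\alpha)^kM\le\eta^kM/8$ for all $k\le L$.

Finally, $\max_kH_k>M/8$ has probability at most $LM\exp(-M^{0.4})\le\eta^L/200$. Another application of Markov's inequality completes the proof. ∎

We now introduce the exchange operation.

**Lemma 16 (exchange).** *Let $\sigma$ fit $A$, let $x,x'\in X$, and let $0\le k<R$. Suppose that the points $xa$ and $x'a$ with $|a|\le R$ are all distinct, and that*
$$h(x,R)+h(x',R)<R-k.$$
*Let $U$ be the set of words $a$ such that, for every $i$ with $k<i\le|a|$, the $i$-th edge is covered in at least one of the two walks along $a$ from $x$ and from $x'$.*

*Then all words in $U$ are shorter than $R$. Let $\varphi$ exchange $xa$ and $x'a$ for every $a\in U$ and fix all other points. The bijection $\sigma'=\varphi\circ\sigma$ fits $A$, and $\sigma$ is determined by $\sigma'$, $A$, $x$, $x'$ and $k$.*

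*Proof.* The set $U$ is closed under taking prefixes, and a word of length $R$ in $U$ would contradict the inequality. So $\varphi$ is well defined.

Consider a covered edge of colour $j$ at $xa$, where $a\in U$. Its other end is $xa'$, where $a'$ arises by deleting the last letter of $a$ if that letter is $j$, and by appending $j$ otherwise. In both cases $a'\in U$. Hence $\varphi$ maps this edge to the edge of colour $j$ between $x'a$ and $x'a'$. The same holds with $x$ and $x'$ interchanged, and all remaining covered edges are fixed. Thus $\sigma'$ fits $A$.

For $a\in U$, the edge of colour $j$ at $xa$ is covered under $\sigma'$ exactly if the one at $x'a$ is covered under $\sigma$, and vice versa. By induction on the length of words, $\sigma'$ defines the same set $U$. This determines $\varphi$, and $\sigma=\varphi\circ\sigma'$. ∎

Until further notice, we fix a frame $X$ that satisfies the conclusions of Lemmas 13 and 15. Our first use of the exchange turns the average bound of Lemma 15 into a bound for every point, including those of the skeleton.

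**Lemma 17.** *For every $x\in X$ and $1\le k\le10r(x)$, the probability over $\sigma$ that $x$ is $k$-heavy at some regular time is at most $\eta^k$.*

*Proof.* Write $r=r(x)$. If $r=1$, all points within distance ten of $x$ have scale at most two. No edge at these points is covered at a regular time, so the probability is zero.

Let $r\ge2$ and $R=40r$. By (1), $R\le\rho(x)\le L$, and every point within distance $R$ of $x$ has scale at most $2r$. Cut the walk from $x$ along any word of length $R$ into pieces, where a piece starting at $y$ has length $r(y)$ and only the last piece may be shorter. At a regular time, such a piece has at most $r(y)/5$ covered edges. Hence
$$h(x,R)\le(R+2r)/5<9r. \tag{2}$$

Let $\mathcal B$ be the set of bijections for which $x$ is $k$-heavy at some regular time and $H_R\le M/8$. For $\sigma\in\mathcal B$, let $t$ be the first time at which $x$ is $k$-heavy. This time is regular. Call $x'\in X_1$ a *partner* if $\rho(x')=L$, $\operatorname{dist}(x,x')>2L$, and $x'$ is not $R$-heavy at time $t$. The number of partners is at least
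$$M/2-M^{0.08}-M^{0.02}-M/8\ge M/4.$$

For a partner $x'$, inequality (2) gives $h(x,R)+h(x',R)<10r<R-k$. So Lemma 16 applies to $A_t$ and yields a bijection $\sigma'$ with the same transcript up to time $t$. The set $U$ contains all words of length at most $k$. Therefore, under $\sigma'$, the point $x'$ first becomes $k$-heavy exactly at the tame time $t$.

It follows that the pair $(\sigma',x')$ determines $t$, and then $\sigma$. Counting pairs gives $\Pr[\mathcal B]\cdot M/4\le\mathbb E_\sigma H_k$, so $\Pr[\mathcal B]\le\eta^k/2$. The excluded event $H_R>M/8$ has probability at most $\eta^L/2\le\eta^k/2$. ∎

Our second use of the exchange alters the answer to the next query. For two points $x,x'$, put
$$s(x,x')=\min\Big\{r(x),\ r(x'),\ \Big\lfloor\frac{\operatorname{dist}(x,x')-1}{2}\Big\rfloor\Big\}.$$
Given $\sigma$ and $A$, we call the pair $(x,x')$ *safe* if

1. $r(x),r(x')\ge20$ and $\operatorname{dist}(x,x')\ge3$;
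2. $x$ is not $3r(x)$-heavy and $x'$ is not $3r(x')$-heavy;
3. neither point is $s(x,x')$-heavy.

**Lemma 18.** *Let $\sigma$ be good for $A$, and let the next query ask for the edge of colour $j$ at $w$. Let $w'\ne w$ have no edge of colour $j$ in $A$, and let $A+w'$ be the transcript extended by the answer $w'$. Suppose that $x=\sigma(w)j$ and $x'=\sigma(w')$ form a safe pair. Then the exchange with $k=0$ and $R=s(x,x')$ yields a bijection $\sigma'$ that is good for $A+w'$.*

*Proof.* Write $s=s(x,x')\ge1$. Lemma 16 applies by Conditions 1 and 3. The edges of colour $j$ at $x$ and $x'$ are not covered, so the one-letter word $j$ is not in $U$. Hence $\varphi$ fixes $xj=\sigma(w)$, while $\sigma'(w')=x$. Thus $\sigma'$ fits $A+w'$.

Let $\pi$ be the walk from some point $y$ along a word of length $r(y)$. If $\pi$ avoids $xU\cup x'U$, its covered edges are unchanged. Otherwise, suppose that it meets $xU$; the case of $x'U$ is analogous. Write $r=r(x)\ge20$. All points of $\pi$ are within distance $r+r(y)$ of $x$, so (1) gives $r/2\le r(y)\le2r$. Consequently, $\pi$ is a path in the ball of radius $3r$ around $x$. This ball induces a tree because $3r<\rho(x)$.

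A path in a rooted tree consists of at most two pieces that lead away from the root. With $h$ referring to $\sigma$ and $A$, we can therefore bound the edges of $\pi$ that are covered after the exchange as follows.

- At most $2h(x,3r)$ were covered before.
- The intersection of $\pi$ with the subtree $xU$ is a path. Its covered edges come from the corresponding path in $x'U$, so there are at most $2h(x',s)$ of them.
- If $\pi$ also meets $x'U$, the same argument around $x'$ gives at most $2h(x,s)$ covered edges there.
- The new answer covers one more edge.

The total is at most $(6r+4s)/200+1\le r/20+1\le r/10\le r(y)/5$. ∎

*Proof of Theorem 12.* For the fixed frame $X$, let $g(A)$ be the probability that $\sigma$ is good for $A$, and put
$$\Delta_t=\sum_{A\text{ tame},\ |A|=t}(\nu(A)-g(A))^+ .$$
Then $\Delta_0=0$. Consider a tame transcript $A$ of length $t<q$, with next query $(w,j)$. Let $Y$ be the set of points other than $w$ that have no edge of colour $j$ in $A$. We have $|Y|\ge M/2$, and $\nu(A+w')=\nu(A)/|Y|$ for $w'\in Y$.

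Let $b(A,w')$ be the probability that $\sigma$ is good for $A$ and the pair in Lemma 18 is not safe. For fixed $w'$, the map $\sigma\mapsto\sigma'$ of that lemma is at most $|Y|$-to-one. Indeed, $\sigma'$ and the original answer $w_0\in Y$ determine $x=\sigma'(w')$ and $x'=\sigma'(w_0)$, and hence $\sigma$. Therefore
$$g(A+w')\ge\frac{g(A)-b(A,w')}{|Y|}.$$
Prefixes of tame transcripts are tame, so $\Delta_{t+1}\le\Delta_t+\frac2M\sum_{A,w'}b(A,w')$.

Write $x_t=\sigma(w)j$ for the query $(w,j)$ that follows time $t$. Let $B$ be the number of pairs $(t,x')$ such that $t<q$ is regular and $(x_t,x')$ is not safe at time $t$. We have shown that
$$\Delta_q\le\frac2M\,\mathbb E_\sigma B .$$
Assume $\eta\le1/(2K)$. We split the pairs counted by $B$ into three cases. All implied constants are absolute.

*(a) $r(x')<20$ or $\operatorname{dist}(x_t,x')\le2$.* There are at most $q(K^{20}+100)=O(q)$ such pairs.

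*(b) $r(x_t)<20$.* Then $z=\sigma(w)$ is one of at most $K^{20}$ points of scale at most $20$. Fix such a point $z$.

If $w$ is incident with an edge of $A_t$, then $z$ is $1$-heavy. By Lemma 17, this occurs at some regular time with probability at most $\eta$, and $z$ is queried at most nine times. If $w$ is not incident with an edge of $A_t$, then $\Pr[\sigma(w)=z\mid A_t]\le2/M$, by symmetry among the at least $M/2$ such points of $W$.

Allowing all $M$ choices of $x'$, the expected number of pairs is at most $MK^{20}(9\eta+2q/M)=O(\eta M+q)$.

*(c) Condition 1 holds, but Condition 2 or 3 fails.* Each point equals $x_t$ for at most nine values of $t$. By Lemmas 17 and 13, the expected number of pairs is at most
$$9\sum_{\operatorname{dist}(x,x')\ge3}\big(\eta^{3r(x)}+\eta^{3r(x')}+2\eta^{s(x,x')}\big)\le54M\sum_{i\ge1}K^i\eta^i+18M\sum_{i\ge1}10^{2i+2}\eta^i=O(\eta M).$$

Altogether, $\Delta_q=O(\eta+q/M)$. Choose $\eta$ and $\delta\le1/100$ so that $\Delta_q\le0.02$, and take $\theta$ from Lemma 15.

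Now let $X$ be random again. A good bijection covers no marked edge, so $\mu(A)\ge\mathbb E_X\,g(A)$. The conclusions of Lemmas 13 and 15 fail with probability at most $0.03$, and $\Delta_q\le1$ always holds. By convexity of $z\mapsto z^+$, the sum in the theorem is at most $\mathbb E_X\Delta_q\le0.05$. ∎

It remains to show that scrambling makes the transcript of any algorithm likely to be tame.

**Theorem 19.** *Let $m$ be large. If a randomized algorithm makes at most $\beta m/2$ queries to a network, its rejection probability under $\mathcal D_{\rm no}$ exceeds that under $\mathcal D_{\rm yes}$ by at most $0.07$.*

*Proof.* We may assume that the algorithm is deterministic and asks for exactly $q=\lfloor\beta m/2\rfloor\le\delta M$ distinct edges. For each fixed scrambling $\kappa$, it defines an explorer of the unscrambled frame if we report all edges as unmarked. This explorer agrees with the actual run unless it finds a marked edge. By Theorem 12, it suffices to show that under $\mathcal D_{\rm no}$, with $\kappa$ random, its transcript is tame with probability at least $0.98$.

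Under $\mathcal D_{\rm no}$, the scrambled network is uniform and independent of $\kappa$. Fix a scrambled network that satisfies Lemma 10. The edges found by the algorithm form a multigraph $Q$ on $[m]$ with at most $\beta m$ non-isolated vertices. Every subgraph of $Q$ thus has a vertex of degree at most two. Removing such vertices one by one orients $Q$ with out-degrees at most two and in-degrees at most $9D$.

The adjacency matrix $J$ of this orientation has spectral norm at most $\sqrt{18D}$, so $\|J+J^{\mathsf T}\|\le9\sqrt D$. Hence $Q$ has at most $m(9\sqrt D)^\ell$ walks of length $\ell$, where loops may be traversed in either direction.

A path of length $\ell$ in the unscrambled transcript is specified by such a walk and by $\ell+1$ distinct points belonging to its vertices. There are at most $D^{\ell+1}$ choices of these points. Each choice prescribes $2\ell$ values of the permutations $\kappa_{v,j}$, at distinct arguments. A uniform permutation of $[D]$ takes $b$ prescribed values with probability at most $(D-b)!/D!\le(\mathrm e/D)^b$. So the expected number of paths of length $\ell$ is at most
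$$m(9\sqrt D)^\ell D^{\ell+1}(\mathrm e/D)^{2\ell}\le M(67/\sqrt D)^\ell .$$
By Markov's inequality, tameness fails with probability at most $o(1)+\sum_{\ell\ge1}(67/(\theta\sqrt D))^\ell$. Since $\theta$ does not depend on $D$, this is below $0.02$ for large $D$ and $m$. ∎

### 4.3 Verification with Unbounded Coalitions

We translate a network into a game without enemies. A *rule* is an unordered pair of distinct ports of one vertex. That vertex is the rule's *target*, and the vertices to which the two ports lead are its *sources*. These three vertices need not be distinct.

First we build a simple graph of maximum degree three, whose vertices we call *nodes*.

- Each vertex $v$ receives a path $P_v$ of $5\binom{9D}{2}$ nodes.
- Each rule receives a *gate* node and two *input* nodes, one for each source. The gate is adjacent to both inputs and to one node on the path of the target. Each input is also adjacent to two nodes on the path of its source.

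Every vertex is a target $\binom{9D}2$ times and a source $2\binom{9D}2$ times. We can therefore assign the attachments by port numbers so that each path node is used exactly once.

Path nodes have *threshold* one, and gates and inputs have threshold two. A node of degree $g$ and threshold $\tau$ selects $g-\tau$ of its edges by a fixed convention. It subdivides each of them by a new adjacent *deputy*. An edge may receive a deputy from both ends.

The players are the nodes and deputies, and all edges are friend edges. Each node forms a coalition of $\Gamma$ with its deputies. In the notation of Observation 4, $\tau(i)$ now equals the threshold for a node, and it equals one for a deputy. Finally, for each seed $v$, we delete the edge between the coalitions of the first two nodes of $P_v$. Both of its endpoints then have $\tau=0$.

There are $\lambda m$ players for a constant $\lambda$. The player set and $\Gamma$ depend only on $m$, and all coalitions have size two or three. Every player has a friend in its own coalition and at most one friend in any other, so $\Gamma$ is Nash-stable. A query to the game can be answered by querying the $9D$ ports of one vertex.

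**Lemma 20.** *If the set of seeds is contagious, no coalition blocks $\Gamma$. If there are no seeds and no set of at most $\beta m/5$ vertices is contagious, then every set of at most $\beta m/15$ players is disjoint from some blocking coalition.*

*Proof.* For the first claim, suppose that $C$ blocks $\Gamma$. By Observation 4, $C$ contains no player with $\tau=0$, and it contains all friends of each member with $\tau=1$. Hence $C$ contains either all players on the subdivided path $P_v$ or none of them. Call $v$ *out* in the latter case. Every seed is out.

Deputies pass membership along their edges. So a gate or input in $C$ has at least two of its three adjacent nodes in $C$. In particular, the source of an input in $C$ is not out. If $v$ is not out, then $C$ contains the gate of each rule with target $v$, and hence one of its inputs. Thus one source of that rule is not out.

This shows that the set of vertices that are out is closed under the cascade. So every vertex is out. Then $C$ contains no path node, hence no input, no gate and no deputy. This contradicts $C\ne\emptyset$.

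For the second claim, let $Y$ be the given set of players. Each player lies on a subdivided path or belongs to the gadget of one rule. The gadget consists of the gate, the inputs and the deputies on their edges. Let $Z$ contain $v$ whenever $Y$ meets the subdivided path $P_v$, and the target and sources of every rule whose gadget meets $Y$. Then $|Z|\le3|Y|\le\beta m/5$. So the set $T$ of vertices not reached by the cascade from $Z$ is non-empty.

Form $C$ by choosing, in this order:

- all nodes of $P_v$ for $v\in T$;
- all inputs whose source is in $T$;
- all gates with at least two chosen adjacent nodes;
- all deputies on edges between chosen nodes.

Since $T\cap Z=\emptyset$, the set $C$ avoids $Y$. Every rule with target in $T$ has a source in $T$, so its gate is chosen. Hence path nodes and deputies in $C$ have no friend outside $C$, while gates and inputs in $C$ have at most one. By Observation 4, $C$ blocks $\Gamma$. ∎

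**Theorem 21.** *There are absolute constants $\epsilon_0,\delta_0>0$ such that, for $d\ge3$, $\epsilon\le\epsilon_0/d$ and all large $n$, every $\epsilon$-tester for core stability with unbounded coalition size makes at least $\delta_0n$ queries. This holds on games of degree at most three without enemies, with a Nash-stable structure $\Gamma$ that is known in advance and has coalitions of size at most three.*

*Proof.* Let $m=\lfloor n/\lambda\rfloor$, and pad the game to $n$ players with isolated players in singleton coalitions. By Lemmas 11 and 20, a network from $\mathcal D_{\rm yes}$ yields a core stable instance with probability at least $0.99-o(1)$.

A network from $\mathcal D_{\rm no}$ satisfies the hypothesis of the second part of Lemma 20 with probability $1-o(1)$. Suppose that it does, and modify at most $\beta m/30$ friend or enemy edges. Some blocking coalition of the original game avoids all their endpoints. The preferences of its members are unchanged, so it still blocks. The instance is therefore $\epsilon$-far if we take $\epsilon_0=\beta/(60\lambda)$.

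The rejection probabilities of a tester under the two distributions thus differ by more than $0.3$. By Theorem 19, it makes more than $\beta m/(18D)$ queries. ∎

### 4.4 Extensions to Bounded Coalitions and Degeneracy

**Upper Bounds.** We use the local repair introduced in [FR21].

**Lemma 22.** *If a set $S$ of players meets every connected blocking coalition of size at most $c$, then $d|S|$ edge deletions suffice to make $\Gamma$ core stable.*

*Proof.* For each $i\in S$, delete its friend edges that leave $\Gamma(i)$ and its enemy edges inside $\Gamma(i)$. Afterwards, $i$ belongs to no blocking coalition. No such deletion increases $u_{i'}(C)-u_{i'}(\Gamma(i'))$ for any player $i'$ and coalition $C\ni i'$. So a coalition that blocks afterwards avoids $S$ and also blocked before. Its connected components in the original game blocked as well, which is impossible if its size is at most $c$. ∎

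**Theorem 23.** *Core stability can be tested with one-sided error and $O(d^{\lfloor c/2\rfloor+1}/\epsilon)$ queries. For $d\le2$ and unbounded coalition size, $O(1/\epsilon^2)$ queries suffice.*

*Proof.* Let $S$ be the set of players whose ball of radius $\lfloor c/2\rfloor$ contains a blocking coalition of size at most $c$. A connected graph on at most $c$ vertices has radius at most $\lfloor c/2\rfloor$, so Lemma 22 applies to $S$. In an $\epsilon$-far game, therefore, $|S|>\epsilon n$. Membership in $S$ can be decided by reading the adjacency lists in the ball and the coalition keys of all players seen. This takes $O(d^{\lfloor c/2\rfloor+1})$ queries. The tester samples $\lceil2/\epsilon\rceil$ players and rejects if one of them is in $S$.

For $d\le2$, the graph consists of paths and cycles. Put $k=\lceil4/\epsilon\rceil$. Removing a suitable set $S_0$ of at most $\epsilon n/2$ players leaves components of size at most $k$. Let $S$ be the union of the connected blocking coalitions of size at most $k$. Lemma 22 applies to $S\cup S_0$, so $|S|>\epsilon n/2$ in an $\epsilon$-far game. It suffices to explore radius $k$ around $O(1/\epsilon)$ random players. ∎

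**A Lower Bound for Bounded Coalitions.** Here it is enough to hide cycles of length $c$.

**Theorem 24.** *Let $c\ge3$, $d\ge5$ and $\epsilon\le1/(5cd)$. For all sufficiently large $n$, every $\epsilon$-tester for core stability with coalition size bound $c$ makes at least $\frac14(d-3)^{(c-1)/2}$ queries, even on games without enemies.*

*Proof.* Let $b\in\{d-2,d-1\}$ be even, and let $m$ be the largest multiple of $c(c+1)$ with $2m\le n$. For $\ell\in\{c,c+1\}$, take the union of $b/2$ independent, uniformly random *factors*, each of which partitions $[m]$ into cycles of length $\ell$. Order the adjacency lists uniformly at random. Delete the edges of all cycles of length at most $c$ that use more than one factor.

Give each vertex a new private friend with whom it forms a coalition, and pad with isolated players. A coalition blocks exactly if it induces a subgraph of minimum degree at least two on $[m]$. So $\Gamma$ is core stable exactly if there is no cycle of length at most $c$. This is always the case for $\ell=c+1$.

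Expose the factor cycles one at a time. With probability $1-o(1)$, a ball of constant radius around a given vertex is a ball in the Cayley graph of the free product of $b/2$ cyclic groups of order $\ell$. In particular, only $o(m)$ edges are deleted, with probability $1-o(1)$. For $\ell=c$, there remain $m/c-o(m)$ disjoint blocking cycles. Each modification touches at most two of them, so the game is $\epsilon$-far.

Fix a constant number $q$ of queries. Up to an error of $o(1)$, the tester explores a fresh copy of the Cayley graph whenever it queries a vertex it has not met, and newly found vertices receive random names. Couple this process with the exploration of $b$-regular trees, viewed as Cayley graphs of the free group. The two processes agree unless the explored forest contains a path of $\ell$ edges that all belong to one generator.

In the trees, the answers carry no information about generators. So a given explored path of length $\ell$ has this property with probability $(b-1)^{1-\ell}$. The forest has at most $2q$ vertices and hence at most $2q^2$ undirected paths of positive length. The distinguishing advantage between $\ell=c$ and $\ell=c+1$ is therefore at most $4q^2(b-1)^{1-c}+o(1)$. For $q<\frac14(d-3)^{(c-1)/2}$, this is at most $1/4+o(1)$, whereas a tester has advantage at least $1/3-o(1)$. ∎

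**Degeneracy.** The positive cases of Theorem 3 are simple or known. For $k=0$, the property is having no edges. For $k=1$, it is cycle-freeness, which has a constant-query tester with two-sided error [GR02].

If $d\le k+1$, a graph is $k$-degenerate exactly if it has no $(k+1)$-regular component. One deletion repairs each such component. An $\epsilon$-far graph thus has more than $\epsilon dn$ of them, and at least half of these have at most $2/(\epsilon d)$ vertices. Sampling and breadth-first search find one. The remaining cases are as follows.

**Theorem 25.** *For $k\ge2$ and $d\ge k+2$, there is an $\epsilon>0$ such that every $\epsilon$-tester for $k$-degeneracy of graphs with degree at most $d$ makes $\Omega(n)$ queries.*

*Proof.* Take $2k$ copies of the friendship graph of Section 4.3, before padding. Each player $i$ has $a_i\in\{1,2\}$ friends in $\Gamma(i)$, and this number does not depend on the network. Join the $2k$ copies of $i$ by a fixed $(k-a_i)$-regular graph. Every copy of $i$ now has degree $k+\tau(i)\le k+2$.

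If $C$ blocks $\Gamma$, the copies of its members induce a subgraph of minimum degree at least $k+1$. Conversely, given such a subgraph, let $C$ be the set of players with a copy in it. Every $i\in C$ has more than $a_i$ friends in $C$, so $C$ blocks $\Gamma$.

By Lemmas 11 and 20, the graph is $k$-degenerate with probability at least $0.99-o(1)$ under $\mathcal D_{\rm yes}$. Under $\mathcal D_{\rm no}$, with probability $1-o(1)$, any $\beta m/30$ edge modifications leave all copies of some blocking coalition untouched. After padding with isolated vertices, the claim follows from Theorem 19 as before. ∎

## 5 Open Questions

Our proximity parameter is extremely small. It would be interesting to know the largest $\epsilon$ for which core stability in games of degree three, or $2$-degeneracy in graphs of degree four, still requires linearly many queries.

Theorem 21 permits blocking coalitions of linear size, while Theorem 23 gives sublinear testers when $c$ is a small multiple of $\log n$. How fast must $c$ grow with $n$ before the complexity becomes linear in games without enemies? A related question is whether the exponent $c/2$ remains optimal when $\epsilon$ does not depend on $c$.

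Finally, the proof of Theorem 12 uses little about the skeleton beyond its scarcity of short cycles. The exchange argument may therefore help with other problems, such as directed acyclicity, for which [CPW26] leaves open whether a linear bound holds.
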